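# Removing the nt Term from Perfectly Private Multi-party Computation over Hidden Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much $n$ parties must communicate to replace a trusted curator when up to $t$ of them collude. Over a fixed communication graph, even an accurate differentially private sum needs $\Omega(nt)$ links, as Chan, Shi and Song proved. We show that the $nt$ term can be avoided for general computations, with no error and no cryptographic assumption, if links are chosen at random. We assume semi-honest parties, $t\le n/10$, and channels whose use is visible only to their endpoints. Every randomized circuit of polynomial size $S$ and depth $D$ can then be computed with perfect privacy using $(n+S+Dt+t^2)\cdot n^{o(1)}$ bits in expectation. In particular, against $\sqrt n$ colluders, any differentially private mechanism with an almost linear, shallow circuit can be run with an average of $n^{o(1)}$ bits per party, with exactly the curator's accuracy and privacy. If statistical error $\delta\le 1/100$ is allowed, the cost becomes $(n+S+D\kappa+t\kappa)\cdot n^{o(1)}$, where $\kappa=\min\{t,\lceil\ln(1/\delta)\rceil\}$. The term $n+t\kappa$ is necessary, already for the exact sum of $n$ bits.

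## 1 Introduction

Differential privacy [DMNS06] was first formulated for a curator who sees everyone's data. Secure multi-party computation [BGW88] lets the data owners play the curator's role themselves. A basic question of distributed private data analysis is what this replacement costs.

The known answers share one term. Chor and Kushilevitz [CK93] showed that private addition against $t$ colluders takes $\Omega(nt)$ messages when the message schedule is fixed. Beimel, Nissim and Omri [BNO08] showed that, for protocols with few rounds, settling for differential privacy does not help. Chan, Shi and Song [CSS12] allowed any number of rounds and fixed only the communication graph. They proved that with at most $n(t+1)/4$ edges, the error of a private sum is $\Omega(\sqrt n)$. The reason is the same each time: a party with at most $t$ contacts can be surrounded.

Choosing contacts at random seems only to make this event unlikely. That is enough for statistical security, but apparently not for perfect security. Accordingly, the efficient perfectly secure protocols we know of pay $\Omega(nt)$ to collect the inputs, however cheaply they evaluate the circuit afterwards.

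This paper removes that payment for general circuits. In our protocol a party is sometimes surrounded, but the coalition cannot tell when, and its view has exactly the right distribution. The graph of links that *might* be used is dense, as [CSS12] requires. The number of bits actually sent is small.

### 1.1 Informal Summary of Main Results

Our protocols are for semi-honest parties, $t\le n/10$, hidden channels (Section 3) and circuits of polynomial size. All costs are expectations.

**Protocol for General Circuits (Theorem 1).** A circuit of size $S$ and depth $D$ can be computed with perfect privacy and perfect correctness using $(n+S+Dt+t^2)\cdot n^{o(1)}$ bits and $O(D)+\operatorname{polylog} n$ rounds. For almost linear circuits of polylogarithmic depth, this is below $nt$ by a polynomial factor whenever $n^{\Omega(1)}\le t\le n^{1-\Omega(1)}$. With statistical error $\delta$, the terms $Dt+t^2$ become $D\kappa+t\kappa$.

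**Private Data Analysis (Corollaries 1 and 2).** A curator given by such a circuit can be emulated with no change in its output distribution or its pure differential privacy guarantee. For $t\le\sqrt n$, a total of $n^{1+o(1)}$ bits suffices for counting with error $O(1/\epsilon)$. The same total suffices for a perfect shuffler of $n$ short reports.

**Tightness (Theorem 2 and Proposition 2).** The exact sum of $n$ bits needs $\Omega(n+t\kappa)$ messages, with no restriction on the communication pattern. Hence, for the class of almost linear circuits of polylogarithmic depth, our cost is optimal up to the factor $n^{o(1)}$. We also show that perfect security against active parties brings back the $\Omega(nt)$ bound. These lower bounds concern secure computation, and we do not claim them for protocols that are only required to be differentially private.

**Techniques.** The first ingredient comes from approximate degree. A bit can be split into $r^2$ shares so that any $r$ of them reveal nothing, although fewer than five are nonzero on average. Zero shares need not be sent.

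This alone does not let us collect $n$ separate inputs. Each receiver is left with a list of shares whose length must stay secret, because a coalition that knows the honest lists are empty knows it has seen everything. Padding the lists to their worst-case length costs $nt$. Hashing them to a short length occasionally fails, which perfect security does not allow.

Our main idea is to run a locally decodable code backwards. The receivers are the points of an affine space, and each input is assigned a point. A share is delivered by adding it along one line through that point. Every receiver keeps only running sums, so its state has a fixed length whatever the traffic. The inputs are nevertheless always recoverable, by a small linear circuit. We repeat this step to move the data to fewer and fewer parties, and finish with packed secret sharing in a committee.

## 2 Related Work

Packed secret sharing [FY92] and its refinements [DN07, DIK10, GPS22, EGPS22] give information-theoretic protocols with a small cost per gate. Section 4.1 assembles these techniques, and we claim no novelty for it. Our contribution is the delivery of the inputs.

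Lower bounds of $\Omega(nt)$ messages for protocols without a fixed schedule appear in [DNOR16], for channels that disclose the traffic pattern to the adversary. Damgård, Larsen and Nielsen [DLN19] show that overhead $\Omega(n)$ per gate can be necessary when $n=2t+1$. Some gap between $t$ and $n/2$ is therefore needed for a result like ours.

Protocols that choose their links during the execution are studied in [BGT13, CCG+15, DKM+17, BCDH18]. Hidden channels were introduced for this purpose in [CCG+15]. These protocols have a nonzero error probability or rely on computational assumptions. Their links form an expander in most cases, although [BCDH18] shows that this is not always necessary.

The weights in Lemma 1 are a variant of Špalek's dual polynomial for OR [Spa08]. The view of dual polynomials as secret sharing schemes is due to Bogdanov, Ishai, Viola and Williamson [BIVW16]. Lemma 2 is the transpose of the classical local decoder for Reed–Muller codes [BF90, KT00], and private writing to a distributed table goes back to Ostrovsky and Shoup [OS97]. The complex-analytic argument in Lemma 5 adapts one from lossy population recovery [MS13, PSW17].

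## 3 Problem Definition and Assumptions

The parties are indexed by $[n]$. Their task is a Boolean circuit $C$ of fan-in two, which may contain fair-coin gates. Each input gate and each output gate belongs to a party. The size $S$ counts all gates, and $D$ is the depth. We assume $S\le n^{O(1)}$; hidden constants may depend on the exponent.

**Trust and Attack Model.** All parties follow the protocol. A coalition $T$ has unlimited computing power. Its view consists of the inputs, coins and messages of its members. There is no setup.

**Communication Model.** Rounds are synchronous. In each round a party may send a nonempty string to any other party, or stay silent. Channels are *hidden*: only the endpoints of a channel learn whether it was used. This is the notion of view in [CSS12], without a prescribed communication graph. The *cost* of a protocol is the expected total number of bits sent, maximized over inputs. We do not bound the cost of the worst execution, and we do not require the load to be balanced.

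### 3.1 Preliminaries

**Definition 1.** *A protocol computes $C$ $(t,\delta)$-privately if, for every $T$ with $|T|\le t$, there is a randomized map $\mathsf{Sim}_T$ with the following property. For every input $x$, the pair consisting of the view of $T$ and the outputs of all parties is within total variation distance $\delta$ of $(\mathsf{Sim}_T(x_T,y_T),y)$, where $y\sim C(x)$. The protocol is* perfect *if $\delta=0$.*

Throughout, $\kappa:=\min\{t,\lceil\ln(1/\delta)\rceil\}$, with $\kappa=t$ when $\delta=0$.

A protocol is *$\epsilon$-differentially private against $T$* if changing the input of one party outside $T$ changes the probability of any set of views of $T$ by a factor of at most $e^\epsilon$.

We compute in a field $\mathbb K$ of size $2^c\ge 2n$, with $c=O(\log n)$, that has a subfield $\mathbb F$ of size $q$. The power of two $q$ is chosen later. A gate of an *arithmetic circuit* is an input, a uniformly random element of $\mathbb K$, or a map $g(a,b)=\alpha ab+\beta a+\gamma b+\eta$ with constant coefficients.

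To *pack* a chunk $y\in\mathbb K^u$, where $3u\le|\mathbb K|$, choose a random polynomial of degree less than $2u$ that takes the values $y$ at $u$ fixed points. The $2u$ shares are its values at $2u$ other fixed points.

**Proposition 1 ([FY92]; [GG13, Chapter 10]).** *Any $u$ shares of a packed chunk are uniformly distributed. By fast interpolation and evaluation, the chunk is computed from all $2u$ shares by an arithmetic circuit of size $u\operatorname{polylog} n$ and depth $\operatorname{polylog} n$.*

We use the Chernoff bound $\Pr[X>2\mu]\le e^{-\mu/3}$ for a binomial or hypergeometric variable $X$ with $\mathbb E X\le\mu$ [Hoe63].

**Naive Scheme.** Every party packs its input in chunks of length $t$ and sends the shares to a fixed committee, which evaluates the circuit. A party holding a single bit still sends $2t$ shares. This is the cost that we remove.

## 4 A Protocol for General Circuits

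**Theorem 1 (General Circuits).** *Let $1\le t\le n/10$ and $0\le\delta\le1/100$. In the model of Section 3, every circuit of size $S\le n^{O(1)}$ and depth $D$ can be computed $(t,\delta)$-privately at cost*
$$(n+S+D\kappa+t\kappa)\cdot\Lambda,\qquad \Lambda=\exp\!\big(O((\log n)^{2/3}(\log\log n)^{1/3})\big).$$
*The outputs have exactly the distribution $C(x)$. The protocol takes $O(D)+\operatorname{polylog} n$ rounds and expected polynomial time.*

We derive two consequences before giving the proof.

**Corollary 1 (Replacing a Curator).** *Let $1\le t\le n/10$, and let $C$ be a polynomial-size circuit that is $\epsilon$-differentially private in each party's input. There is a protocol of cost $(n+S+Dt+t^2)\cdot n^{o(1)}$ that has the output distribution of $C$ and is $\epsilon$-differentially private against every coalition of size at most $t$.*

*Proof.* Take $\delta=0$. For fixed $x_T$, the view of $T$ is distributed as a post-processing of $C(x)$. □

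**Corollary 2 (Counting and Shuffling).** *For $t\le\sqrt n$ and $n\ge100$, the following have protocols of cost $n^{1+o(1)}$:*

*(a) $\epsilon$-differentially private counting with expected error $O(1/\epsilon)$, for $1/n\le\epsilon\le1$;*

*(b) perfectly private delivery to one party of the multiset of all parties' reports, each of $\operatorname{polylog} n$ bits.*

*Proof.* It suffices to give circuits of size $n\operatorname{polylog} n$ and depth $\operatorname{polylog} n$. For (b), use a sorting network [Bat68].

For (a) we use a standard discretization (compare [BV18]). Reduce two-sided geometric noise of ratio $e^{\epsilon/2}$ modulo $4n$, and mix in the uniform distribution with weight $1/n$. Every probability is now at least $1/(4n^2)$. So we can round the probabilities to $O(\log n)$ bits while keeping cyclically adjacent ratios at most $e^\epsilon$. The circuit samples this noise by comparing a random number with $4n$ thresholds. It outputs the noisy sum modulo $4n$, as an integer in $[-n,3n)$. □

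**Proof Overview for Theorem 1.** The protocol maintains a set of *holders*, whose data determine the original inputs through a public circuit. Each round reduces the number of holders by a factor of up to $q$, and the messages that reach the coalition are independent of the honest holders' data. When about $t$ holders remain, the naive scheme is affordable.

**Lemma 1 (Sparse Sharing).** *For every integer $r\ge2$, there is a randomized map from $y\in\mathbb K$ to $\sigma\in\mathbb K^{r^2}$ such that:*

*(a) $\sum_j\sigma_j=y$ always;*

*(b) the joint distribution of any $r$ coordinates does not depend on $y$;*

*(c) the expected number of nonzero coordinates is at most $5c$.*

*Proof.* We first share one bit. Let
$$W=\{0,1,2,3\}\cup\{j^2:2\le j\le r\},\qquad a_w=\prod_{w'\in W\setminus\{w\}}\frac1{w-w'}.$$
Since $|W|=r+3$, Lagrange interpolation gives $\sum_w a_wp(w)=0$ for every polynomial $p$ of degree at most $r+1$. Along the increasing order of $W$, both the sign of $a_w$ and the parity of $w$ alternate.

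For $b\in\{0,1\}$, put $\nu_b(w)=2|a_w|/\sum_{w'}|a_{w'}|$ on the elements $w\equiv b\pmod 2$. Then $\nu_0$ and $\nu_1$ are probability distributions that give every such polynomial the same expectation.

To share $b$, draw $w\sim\nu_b$ and then a uniformly random set $U\subseteq[r^2]$ of size $w$. Thus $|U|\equiv b$. For fixed $I'\subseteq I\subseteq[r^2]$, in falling factorial notation,
$$\Pr[U\cap I=I'\mid w]=\frac{(w)_{|I'|}\,(r^2-w)_{|I|-|I'|}}{(r^2)_{|I|}}.$$
This is a polynomial in $w$ of degree $|I|$. So the law of $U\cap I$ does not depend on $b$ when $|I|\le r$.

Next we bound the mean of $|U|$, which is the same for both bits. For $j\ge1$,
$$\prod_{0\le i\le r,\ i\ne j}|j^2-i^2|=\tfrac12(r-j)!\,(r+j)!,$$
and this increases with $j$. Hence, for $j\ge4$,
$$\frac{|a_{j^2}|}{|a_4|}\le\frac{2}{(j^2-2)(j^2-3)}\le\frac4{j^4}.$$
The mean of $\nu_0$ is therefore at most $4+\sum_{j\ge4\text{ even}}4/j^2<5$.

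Finally, write $y=\sum_{i=1}^c y_ie_i$ in a basis of $\mathbb K$ over $\mathbb F_2$. Share each bit $y_i$ independently by a set $U_i$, and put $\sigma_j=\sum_{i:\,j\in U_i}e_i$. The three properties follow. □

**Tables.** Fix a dimension $d\ge2$ and a set $H\subseteq\mathbb F$ of size
$$h=\lfloor(q-2)/d\rfloor+1\ \ge\ q/(2d).$$
For $z\in H^d$, let $\chi_z$ be the product of univariate Lagrange polynomials that equals $1$ at $z$ and $0$ on the rest of $H^d$. Its total degree is at most $d(h-1)\le q-2$.

A *table* is a map $s:\mathbb F^d\to\mathbb K$. Its *content at $z$* is
$$\mathsf{Dec}_z(s):=\sum_{p\in\mathbb F^d}\chi_z(p)\,s(p).$$
A *punctured line at $z$* is a line through $z$ with $z$ removed. There are at least $q^{d-1}$ of them, and they are pairwise disjoint.

**Lemma 2 (Writing Along a Line).** *Adding $\sigma$ to every entry of a punctured line at $z\in H^d$ adds $\sigma$ to the content at $z$, and changes no other content. All contents of a table are computed by an arithmetic circuit of size $O(dq^{d+1})$ and depth $O(d\log q)$.*

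*Proof.* A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F$. So each $\chi_{z'}$ sums to zero over every line. In characteristic two, its sum over a punctured line at $z$ is therefore $\chi_{z'}(z)$. This is $1$ if $z'=z$ and $0$ otherwise.

Since $\chi_z$ is a product, the decoding map is the $d$-th tensor power of an $h\times q$ matrix. The circuit applies this matrix along one axis at a time. □

**The Shrinking Step.** Suppose that $M$ senders hold $L$ elements of $\mathbb K$ in total, in publicly known amounts. There are $q^d\le M$ receivers, identified with the points of $\mathbb F^d$. A party may have both roles. The step has integer parameters $\tau\ge1$ and $A$, with $16\tau\le A\le q^{d-1}$. Put
$$u=\lceil 2\tau^2/A\rceil,\qquad r=\lfloor\sqrt{A/(2u)}\rfloor.$$
Then $u\le1+A/128\le A/8$, so $r\ge2$.

1. Each sender cuts its data into chunks of length $u$, padding the last with zeros. There are $J\le L/u+M$ chunks.
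2. The chunks are publicly arranged in $\lceil J/h^d\rceil$ *pages*. The chunks on one page get distinct points $z\in H^d$. Each page has $2u$ tables, initially zero, and receiver $p$ keeps entry $p$ of every table.
3. For each chunk, its sender takes a *list* of $A$ punctured lines at the chunk's point. From the list it forms $2u$ disjoint groups of $r^2$ lines. The list may be private, but it must not depend on the data.
4. The sender packs the chunk into shares $y_1,\dots,y_{2u}$. It splits each $y_g$ independently by Lemma 1, with one coordinate $\sigma_j$ for each line of group $g$.
5. For each $\sigma_j\ne0$, it sends $\sigma_j$ to the receivers on that line, tagged with the chunk and with $g$. They add $\sigma_j$ to their entries of table $g$ of the chunk's page.

**Lemma 3 (Shrinking).** *The step takes one round and has the following properties.*

*(a) The expected number of tagged elements sent is at most $10cq(L+Mu)$.*

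*(b) The tables have a fixed total number $L'\le4(2d)^d(L+Mu)$ of entries. A fixed arithmetic circuit of size $qL'\operatorname{polylog} n$ and depth $\operatorname{polylog} n$ always recovers the senders' data from them.*

*(c) Fix the lists and a coalition $T$ that meets at most $\tau$ lines of each list. The distribution of the messages from senders outside $T$ to $T$, including which messages are absent, does not depend on those senders' data.*

*Proof.* (a) There are $2uJ\le2(L+Mu)$ shares. Each uses at most $5c$ lines in expectation, and each line has fewer than $q$ receivers.

(b) Using $q/h\le2d$ and $q^d\le M$,
$$L'=2uq^d\lceil J/h^d\rceil\le2(2d)^d(L+Mu)+2Mu.$$
By Lemmas 1(a) and 2, the content of table $g$ at a chunk's point is that chunk's share $y_g$, whatever the other chunks wrote. The circuit decodes every table by Lemma 2 and then every chunk by Proposition 1. The size bound follows because $uJ\le L'$.

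(c) Chunks are treated independently, so consider one chunk. Call a group *broken* if $T$ meets more than $r$ of its lines. Since $r+1>\sqrt{A/(2u)}$ and $u\ge2\tau^2/A$, the number of broken groups is at most
$$\tau\sqrt{2u/A}\le u.$$
Condition on all the shares $y_g$. The groups are then independent. For an unbroken group, what $T$ receives is a function of at most $r$ coordinates of $\sigma$, so it has a fixed law by Lemma 1(b). For the broken groups, what $T$ receives is a randomized function of at most $u$ shares. By Proposition 1 these shares are uniform, whatever the chunk is. □

The last ingredient is proved in Section 4.1.

**Lemma 4 (Evaluation in a Committee).** *Let $5\ell\le n$ servers hold the inputs of an arithmetic circuit of size $S'$ and depth $D'\ge 1$. They can deliver its outputs to the first server, perfectly privately against $\ell$ servers, by sending $O(S'+D'\ell+\ell^2)$ field elements in $O(D')$ rounds.*

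**Proof of Theorem 1.** We may assume that $n$ is large. Let
$$d_0=\lceil(\log n/\log\log n)^{1/3}\rceil,$$
and let $q$ be the least power of two with $q^{d_0}\ge n$. Let $\mathbb K$ be the smallest extension of $\mathbb F$ with at least $2n$ elements. Let $d_1\le d_0$ be the largest integer with $q^{d_1}\le n$.

For each output bit, its owner chooses a random pad bit and treats it as an extra input. We modify $C$ to output the padded bits. Boolean gates are arithmetic gates on $\{0,1\}\subseteq\mathbb K$. A fair coin is the trace over $\mathbb F_2$ of a random field element, which takes $O(c)$ gates.

*The perfect protocol.* Initially all $n$ parties are holders, with $L_0\le2S$ elements in total.

1. For $d=d_1,d_1-1,\dots$, as long as $q^{d-1}\ge32t$, run the shrinking step from the current holders to the first $q^d$ parties. Use $A=q^{d-1}$, $\tau=t$ and fixed lists. The receivers become the holders, and the table entries become their data.
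2. Put $\ell=t$, and let the first $5\ell$ parties be the servers. Each holder packs its data in chunks of length $\ell$ and sends the shares to the first $2\ell$ servers.
3. By Lemma 4, the servers evaluate the circuit that unpacks these chunks, undoes the shrinking steps in reverse order, and applies the modified $C$.
4. The first server forwards each padded output to its owner, who removes the pad.

*Correctness and privacy.* By Lemma 3(b), the decoded inputs are always the true ones. So the outputs have distribution $C(x)$.

Fix $T$ with $|T|\le t$. Punctured lines at one point are disjoint, so $T$ meets at most $t$ lines of any list. Condition on the whole execution before a shrinking step. By Lemma 3(c), the new messages from honest parties to $T$ have a fixed distribution. By Proposition 1, the same is true in stage 2.

Hence the view of $T$ in stages 1 and 2 can be sampled from $x_T$ alone. It is independent of the honest pads and of the coins of $C$. It also determines the inputs of the corrupted servers in stage 3. By Lemma 4, the rest of the view can be sampled from these inputs and the padded outputs. The padded outputs of honest parties are uniform and independent of $y$ and of the view so far. Those of $T$ are determined by $y_T$ and the pads of $T$. This defines a perfect simulator.

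*Cost.* Every step has $M\le\min\{n,q^{d+1}\}$, and so
$$Mu\le E:=n+2q^2t^2.$$
Put $G=4(2d_0)^{d_0}$. By Lemma 3(b), the data sizes satisfy $L_{j+1}\le G(L_j+E)$. There are at most $d_0$ steps, so
$$L_j+E\le(2G)^{d_0}(2S+E)\quad\text{for all }j.\tag{1}$$
Both $\log q$ and $\log((2G)^{d_0})=O(d_0^2\log d_0)$ are $O((\log n)^{2/3}(\log\log n)^{1/3})$. Tags and field elements have $O(\log n)$ bits. By Lemma 3(a), stage 1 therefore costs $(n+S+t^2)\Lambda$.

When stage 1 ends, fewer than $32q^2t$ holders remain. This is also true if no step was run, because then $n<q^{d_1+1}<32q^2t$. If they hold $L$ elements, stage 2 sends at most $2(L+32q^2t\ell)$ elements.

The circuit in stage 3 has size $(n+S+t^2)\Lambda$ and depth $D+\operatorname{polylog} n$. Lemma 4 gives the total cost $(n+S+Dt+t^2)\Lambda$ and the bound on rounds. All probabilities used are rational numbers of polynomial length, so they can be sampled exactly in expected polynomial time.

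*The case $\delta>0$.* Put $\kappa'=\lceil\ln(1/\delta)+C_0\ln n\rceil$ for a sufficiently large constant $C_0$. If $t\le10\kappa'$, then $t=O(\kappa\log n)$, and the perfect protocol already has the claimed cost. Otherwise $\kappa'=O(\kappa\log n)$, and we make two changes.

First, in the step of dimension $d$, each list is a private uniformly random choice of
$$A=\lceil3\kappa'q^{d-1}/t\rceil$$
lines out of $q^{d-1}$ fixed ones. Let $\mu=At/q^{d-1}\in[3\kappa',3\kappa'+1]$ and $\tau=\lfloor2\mu\rfloor$. Then $16\tau\le32\mu\le A\le q^{d-1}$, as required. The coalition meets more than $\tau$ lines of a given list with probability at most $e^{-\kappa'}$. Also $u\le1+8\mu t/q^{d-1}$, so (1) now holds with $E=n+O(q^2t\kappa')$.

Second, put $\ell=6\kappa'$. Party 1 chooses the $5\ell\le n$ servers uniformly at random, and announces them to the servers and the final holders. This takes $O(q^2t\kappa'\log n)$ bits. The expected number of servers in $T$ is at most $\ell/2$, so it exceeds $\ell$ with probability at most $e^{-\kappa'}$.

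The number of lists is bounded by a polynomial in $n$ that does not depend on $C_0$. So for large $C_0$, the probability that any of these bad events occurs is at most $\delta$. The lists and the servers are independent of the inputs. The simulator samples them itself, and when no bad event occurs it proceeds exactly as before. Correctness never depends on these choices. The same accounting gives cost $(n+S+D\kappa'+t\kappa')\Lambda$, and the logarithmic factor is absorbed in $\Lambda$. □

### 4.1 Evaluation in a Committee

We prove Lemma 4. The routing follows the approach of [DIK10, GPS22], and the online phase follows [EGPS22].

Fix $6\ell$ distinct points of $\mathbb K$: $\ell$ *slots* and one point for each server. A polynomial *stores* the row of its $\ell$ values at the slots, and each server's share is the value at its own point. We work with arrays of $R$ stored rows, where $R$ is a multiple of $\ell$. Between operations, every row is stored at degree less than $2\ell$. Each of the following operations takes $O(1)$ rounds and $O(R\ell)$ field elements.

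**Random Rows.** Each of $2\ell$ servers distributes a uniformly random polynomial of degree less than $2\ell$. An $\ell\times2\ell$ Vandermonde matrix combines them into $\ell$ polynomials [DN07]. At least $\ell$ dealers are honest, and any $\ell$ columns of the matrix are independent. So the resulting rows are uniform and independent of the coalition's view.

The same procedure, applied to uniformly random polynomials of degree less than $5\ell$ that store zero, produces *blinders*. Given the coalition's view, these are independent, and each is uniform subject to storing zero and matching the coalition's shares.

**Transposition.** Take $\ell$ rows stored at degree less than $5\ell$. Server $j$ stores its $\ell$ shares in a random polynomial $f_j$ of degree less than $2\ell$, and distributes it. Let $b_{s,j}$ be the Lagrange coefficients that recover slot $s$ from all the shares. Then $\sum_jb_{s,j}f_j$ stores column $s$ as a row, at degree less than $2\ell$. The coalition receives only fresh uniform values from honest servers. Transposing twice reduces the degree without moving the data.

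**Column Operations.** In each column, the servers can apply any public polynomial map of degree at most two, and the map may differ between columns. They store the coefficients at degree less than $\ell$ and compute locally. The result has degree at most $5\ell-3$, which they then reduce.

**Routing.** To permute every row in its own way, transpose each $\ell\times\ell$ tile, apply a column operation, and transpose back.

More generally, suppose that each entry of a target array is to be zero or a copy of a specified entry of a source array. Form a bipartite multigraph from source columns to target columns. It has one edge for each pair of a source entry and a target column that needs it. Target degrees are at most $R$. If source degrees are also at most $R$, König's theorem splits the edges into $R$ matchings. A column operation places the sources of matching $i$ in row $i$. Row permutations move them to their target columns, and a last column operation copies them into place.

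**Preprocessing.** Divide the computation gates into batches of at most $\ell$ gates of equal depth. Likewise batch the inputs of each server, and batch the outputs. There are $O(S'/\ell+D'+\ell)$ batches.

Each gate $w$ gets an independent uniform mask $\lambda_w$ from the random rows. For each batch of gates $w=g(a,b)$, the servers prepare the three rows
$$(\lambda_a),\qquad(\lambda_b),\qquad(g(\lambda_a,\lambda_b)+\lambda_w).$$
For each input or output batch they prepare the row $(\lambda_w)$. Unused slots contain zero.

This takes one routing and one column operation. A mask contributes at most $\ell$ edges to the routing, and there are $O(S')$ edges in total. Assigning the masks greedily to the least loaded source column therefore gives loads $O(S'/\ell+\ell)$. So $R=O(S'/\ell+D'+\ell)$ suffices, which gives the claimed cost. The coalition's view so far is independent of the masks.

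**Online Phase.** To *open* a row to a server, everyone adds a fresh blinder and sends its share to that server. The polynomial received is uniform subject to the row and the coalition's shares. It can therefore be simulated from the row.

Let $v_w$ be the value of gate $w$. The first server learns $m_w=v_w+\lambda_w$ for every $w$, as follows.

- For an input batch, the masks are opened to the owner, who sends the values $m_w$.
- For a random gate, we define $v_w=\lambda_w$, so $m_w=0$.
- For a computation gate, in characteristic two,
$$m_w=(\alpha m_am_b+\beta m_a+\gamma m_b)+\big[\alpha m_a\lambda_b+\alpha m_b\lambda_a+g(\lambda_a,\lambda_b)+\lambda_w\big].$$
For each batch, the first server distributes the rows $(\alpha m_a)$ and $(\alpha m_b)$ at degree less than $\ell$. The servers compute the row of bracketed terms locally and open it to the first server.

Finally, the output masks are opened to the first server. Each batch costs $O(\ell)$ elements, and batches of equal depth run in parallel.

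For the gates that are not random, the $m_w$ are uniform and independent of each other and of all gate values. Every row or masked value that reaches the coalition is a function of these $m_w$, the coalition's inputs and the outputs. So the online phase can be simulated perfectly. □

## 5 Lower Bounds for Arbitrary Communication Patterns

We show that the term $n+t\kappa$ in Theorem 1 is necessary. The proof counts messages, so it holds however long the messages are and however many rounds are used.

**Theorem 2 (Exact Summation).** *Let $1\le t\le n/10$ and $0\le\delta\le1/100$. Any protocol that $(t,\delta)$-privately delivers the sum of $n$ bits to party 1 sends $\Omega(n+t\kappa)$ messages in expectation on some input.*

Consider strings of a fixed length over a countable alphabet with a blank symbol. The *weight* $|v|$ is the number of nonblank coordinates of $v$. To *thin* a string by $p$ is to keep each coordinate independently with probability $p$ and blank the others. We write $P^p$ for the thinned version of a distribution $P$.

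**Lemma 5 (Sparse Strings Remain Distinguishable).** *Suppose $\mathrm{TV}(P,Q)\ge1/2$ and $\mathrm{TV}(P^p,Q^p)\le\beta$, where $0<p\le1/2$ and $0<\beta\le1$. Let $k$ be the average of the expected weights under $P$ and $Q$. Then*
$$k\ge\max\{1/4,\ p\ln(1/\beta)/48\}.$$

*Proof.* The probabilities of a nonzero weight under $P$ and $Q$ sum to at least $\mathrm{TV}(P,Q)$. Hence $k\ge1/4$.

Put $m=\lfloor8k\rfloor$. Let $\phi(v)$ be the sign of $P(v)-Q(v)$ when $|v|\le m$, and zero otherwise. Write $v_I$ for $v$ with the coordinates outside $I$ blanked, and define
$$g_\zeta(v)=\sum_{I\subseteq\operatorname{supp}v}\zeta^{|I|}(1-\zeta)^{|v|-|I|}\phi(v_I),\qquad F(\zeta)=\sum_v(P-Q)(v)\,g_\zeta(v).$$
By Markov's inequality, $F(1)\ge1-2k/(m+1)\ge3/4$.

For $\zeta\in[0,1]$, the value $g_\zeta(v)$ is the expectation of $\phi$ after thinning $v$ by $\zeta$. Thinnings compose, so we have the polynomial identity
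$$F(p\zeta)=\sum_v(P^p-Q^p)(v)\,g_\zeta(v).\tag{2}$$

Now let $\zeta=1/s$ with $\operatorname{Re}s\ge3/4$. Then $|1-\zeta|<1$, and
$$1\le\rho:=\frac{|\zeta|}{1-|1-\zeta|}=\frac{|s|+|s-1|}{2\operatorname{Re}s-1}\le4|s|.$$
Only sets with $|I|\le m$ contribute to $g_\zeta$. Substituting $|\zeta|=\rho(1-|1-\zeta|)$ and using the binomial theorem gives $|g_\zeta(v)|\le\rho^m$.

Hence $\Phi(s)=F(1/s)/(4s)^m$ is analytic and bounded by $2$ on $\operatorname{Re}s\ge3/4$. By (2) with $\zeta=1/(ps)$, it is bounded by $2\beta$ on the line $\operatorname{Re}s=3/(4p)$. Hadamard's three-lines theorem gives
$$|\Phi(1)|\le2\beta^{p/(3(1-p))}\le2\beta^{p/3}.$$
So $3/4\le2\cdot4^m\beta^{p/3}$. Taking logarithms, $(p/3)\ln(1/\beta)\le12k+1\le16k$. □

**Proof of Theorem 2.** Suppose the expected number of messages is at most $B$ on every input. For a party $i$, let $V^i$ have one coordinate for each other party. The coordinate records the traffic on that link together with its rounds, and is blank if the link is never used.

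*Choosing two inputs.* Choose distinct $i,j\in\{2,\dots,n\}$ and the bits of all other parties uniformly. Consider the two inputs with $(x_i,x_j)=(0,1)$ and $(1,0)$. Averaging over these two inputs, let $k$ be the expected weight of $V^i$, and let $a$ be the probability that link $ij$ is used.

Conditioning a uniform input on $x_i\ne x_j$ at most doubles a nonnegative expectation. So $\mathbb Ek\le4B/(n-1)$ and $\mathbb Ea\le4B/((n-1)(n-2))$. Fix a choice with
$$k+(n-2)a\le8B/(n-1).$$
If $a>0.15$, then $B=\Omega(n^2)$ and we are done. Assume $a\le0.15$.

*The two transcripts are far apart.* We use a cut-and-paste argument, as in [BJKS04]. When party $i$ has input $b$ and the others have input $y$, the probability that $V^i=v$ factors as $f_b(v)h_y(v)$. Moreover, given $v$ and $y$, the law of the output does not depend on $b$.

Let $\mathrm{BC}(P,Q)=\sum_v\sqrt{P(v)Q(v)}$. This quantity does not decrease under post-processing, and it is at least $1-\mathrm{TV}(P,Q)$. The output is correct with probability at least $0.99$, and changing $b$ changes the sum. Therefore, for every $y$,
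$$\sum_v\sqrt{f_0(v)f_1(v)}\,h_y(v)\le0.2.$$
By Cauchy–Schwarz, $\sum_v\sqrt{f_0f_1h_yh_{y'}}\le0.2$ for all $y,y'$. So the laws of $V^i$ on our two inputs have distance at least $0.8$. Delete coordinate $j$, and call the resulting laws $P$ and $Q$. Then $\mathrm{TV}(P,Q)\ge0.8-2a\ge1/2$.

*Their thinnings are close.* Any $t$ of the remaining $n-2$ coordinates are seen by a coalition that avoids $i$ and $j$. Our two inputs agree on that coalition and have the same sum. So these marginals of $P$ and $Q$ are within distance $2\delta$.

Put $p=t/(2(n-2))$. Thinning keeps more than $t$ positions with probability at most $e^{-t/6}$. Hence $\mathrm{TV}(P^p,Q^p)\le2\delta+e^{-t/6}$. Lemma 5 gives
$$k\ge\max\Big\{\frac14,\ \frac p{48}\big(\min\{\ln(1/\delta),t/6\}-\ln3\big)\Big\}=\Omega(1+t\kappa/n).$$
Since $B\ge(n-1)k/8$, the theorem follows. □

Our last result explains the restriction to semi-honest parties. Its correctness requirement follows from perfect active security, even when aborts are allowed.

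**Proposition 2 (Active Parties).** *Let $1\le t\le n-2$. Suppose a protocol delivers the sum of $n$ bits to all parties, perfectly privately against each single semi-honest party. Suppose also that $t$ actively corrupted parties can never make an honest party output $0$ while some honest party has input $1$. Then the protocol sends at least $n(t-2)/8$ messages in expectation on some input.*

*Proof.* Let $e_i$ be the input whose only $1$ is at position $i$. Let $k_i(x)$ be the expected number of contacts of party $i$ on input $x$.

Suppose that $i$ has at most $t/2$ contacts in some execution on the all-zero input, and also in some execution on $e_i$. Corrupt both sets of contacts, and run the protocol on $e_i$. The corrupted parties replay the second execution to $i$ and the first execution to everyone else. With positive probability, all honest parties act as in these executions. An honest party other than $i$ then outputs $0$, a contradiction. Hence $k_i(0)+k_i(e_i)\ge t/2$.

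A party $j\notin\{1,i\}$ has the same view distribution on $e_i$ and on $e_1$. So $k_i(e_i)\le k_i(e_1)+1$. If $B$ bounds the expected number of messages, summing over $i$ gives $4B+n\ge nt/2$. □
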